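\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\overline{\mathcal{M}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\reach}{\mathtt{reach}}
\newcommand{\past}{\mathtt{past}}
\newcommand{\qcan}{\mathtt{qcan}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{A quantum analogue of the mDAG: latent quantum circuits\\ are determined by the common pasts of pairs of visible nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which features of a causal structure leave a trace in the data when its latent nodes are quantum? For classical latent nodes, Ansanelli, Wolfe and Spekkens showed that observations and interventions reveal exactly the mDAG. They left the quantum case open. We define a \emph{quantum mDAG}, which also records the latent sources and, for each pair of visible nodes, the connected components of their common latent past. We prove that any two causal structures with the same quantum mDAG realize the same data, up to arbitrarily small error, under every scheme that probes the visible variables. Thus a latent quantum circuit of any depth can be replaced by its sources and a single layer of nodes with two children each. The main step is to show that every channel from two unentangled senders to many receivers can be approximated using one layer of gates that each serve two receivers. Conversely, when each source has a private measuring station with a setting, the quantum mDAG characterizes both equivalence and dominance, and every failure of dominance is witnessed by binary data at statistical distance at least $1/20$. As consequences, we refute a conjecture of Centeno and Wolfe and identify the strongest quantum causal structure associated with each mDAG.
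\end{abstract}

\section{Introduction}

A causal hypothesis usually involves systems that the experimenter cannot access. These latent systems may be arranged in an arbitrarily complicated circuit, and a basic question for causal discovery is how much of this arrangement affects the visible variables.

For classical systems, little of it does. Evans~\cite{Evans} showed that every latent node can be made parentless, and he summarized what remains in an object called the mDAG. Ansanelli, Wolfe and Spekkens~\cite{AWS} proved that two causal structures are indistinguishable by observations and interventions precisely when they have the same mDAG, and that dominance amounts to inclusion of directed edges and faces.

The reduction to parentless latent nodes relies on copying, and it fails for quantum systems~\cite{QInflation,CW}. Suppose, for example, that a source sends half of an entangled pair to Alice and half to a latent node. That node measures in a basis chosen by a visible variable and announces the result to Bob and Charlie. Then Bob and Charlie agree perfectly, and each violates a Bell inequality with Alice. Monogamy forbids this if the intermediate node is removed, although the mDAG is unchanged~\cite{CW}. Ref.~\cite{AWS} therefore ends by asking what characterizes equivalence and dominance when the latent nodes are quantum.

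The work done since suggests that the answer could be very complicated. Centeno and Wolfe~\cite{CW} separated several structures that share an mDAG. They conjectured that an intermediate node with three children is stronger than three intermediate nodes with two children each, and they asked what sequential composition adds and which structure is the strongest for a given mDAG. Circuit shapes have been classified order-theoretically~\cite{SS,vdL}, and infinitely many shapes arise already for two inputs and two outputs~\cite{SS}. That perfect coordination of many parties requires a quantum common cause was established only recently~\cite{Coordination}.

In this work we show that almost all of this complexity is invisible. For each \emph{pair} of visible nodes, take the latent nodes that influence both, split them into connected components, and record which sources and visible variables feed each component. Together with the directed edges and the set of nodes influenced by each source, this is the \emph{quantum mDAG}. Our first theorem holds for all causal structures: the quantum mDAG determines the realizable data up to arbitrarily small error. In particular, neither depth nor intermediate nodes with more than two children are ever needed. Our second theorem is a converse. It applies to \emph{anchored} structures, in which each source influences a visible node that is otherwise influenced only by its own setting. For these, with no restriction on the latent circuit, dominance is equivalent to a simple structural relation between quantum mDAGs.

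The results have two limitations. Our simulations are approximate, and we make no claim about exact equality of finite-dimensional models. Also, without anchors our criterion is sufficient but not always necessary.

The closest earlier simulation result is due to Dolev~\cite{Dolev}; see also Ref.~\cite{Ding}. Building on nonlocal quantum computation~\cite{Vaidman,BK}, he showed that all intermediate gates of a circuit can be removed if its input points may share arbitrary entanglement. In a causal model the sources are independent, so some gates cannot be removed, and the difficulty is to find out which. We use nonlocal computation as a tool, together with three other known ideas. Assigning code shares to pairs of parties comes from Hayden and May~\cite{HM}. Controlling each share by a single bit comes from code-routing~\cite{CreeMay}. The masking in Appendix~\ref{app_defer} is a coherent form of a device from additive randomized encodings~\cite{HIKR,BEGI}.

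The paper is organized as follows. Section~\ref{sec_prelim} gives the background, and Section~\ref{sec_qmdag} defines quantum mDAGs. Section~\ref{sec_pairs} shows how to simulate a latent node by nodes with two children. Section~\ref{sec_main} proves the two main theorems. Section~\ref{sec_examples} gives examples and answers the questions of Ref.~\cite{CW} mentioned above. Section~\ref{sec_conclusion} lists open problems.

\section{Preliminaries}
\label{sec_prelim}

Following Ref.~\cite{AWS}, a \emph{pDAG} is a finite directed acyclic graph whose nodes are divided into visible and latent ones. We write $V$ for the set of visible nodes. We use the standard quantum semantics~\cite{HLP,QInflation}.

\begin{definition}[Quantum realizability]
A choice of parameters for a pDAG consists of
\begin{itemize}
\item a finite-dimensional quantum system for each edge leaving a latent node;
\item for each latent node and each value of its visible parents, a channel from its incoming systems to its outgoing systems;
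\item for each visible node and each value of its visible parents, a measurement of its incoming systems.
\end{itemize}
In the \emph{Observe\&Do probing scheme}, the outcome at $v\in V$ is recorded as $X_{v^\flat}$, while the children of $v$ receive a value $X_{v^\sharp}$ chosen by the experimenter. The Born rule then gives a conditional distribution $P(X_{V^\flat}|X_{V^\sharp})$, which the pDAG is said to \emph{realize}.
\end{definition}

As in Ref.~\cite{AWS}, we exclude edge interventions. The data from any other scheme, such as passive observation or a family of do-interventions, are then a linear function of $P(X_{V^\flat}|X_{V^\sharp})$. The \emph{distance} between two such conditionals is their total variation distance, maximized over $X_{V^\sharp}$.

\begin{definition}[Dominance and equivalence]
Let $\M(\G,\vec c)$ be the closure of the set of conditionals realized by $\G$ when the visible variables have finite cardinalities $\vec c$. For pDAGs with the same visible nodes, $\G$ \emph{dominates} $\G'$, written $\G\succeq\G'$, if $\M(\G',\vec c)\subseteq\M(\G,\vec c)$ for all $\vec c$. They are \emph{equivalent}, written $\G\cong\G'$, if each dominates the other.
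\end{definition}

Classical models are closed~\cite{RGW}, so for them this is the definition of Ref.~\cite{AWS}. Quantum models need not be closed, even in a Bell scenario~\cite{Slofstra}. We take the closure because no test on finitely many samples separates a model from its limit points.

A \emph{latent path} is a directed path of positive length whose intermediate nodes are all latent. A node $u$ \emph{reaches} $v\in V$ if there is a latent path from $u$ to $v$. Let $\reach(u)$ be the set of visible nodes that $u$ reaches, and let $\past(v)$ be the set of latent nodes that reach $v$. A latent node that reaches nothing can be deleted, and those that reach only $v$ can be absorbed into the measurement at $v$. We therefore assume throughout that \emph{every latent node reaches at least two visible nodes}. A \emph{source} is a latent node with no latent parent.

Adding nodes or edges can only enlarge a model. The following moves leave it unchanged.
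\begin{itemize}
\item[(M1)] Add an edge $u\to v$ with $v\in\reach(u)$. Whatever it carries could have been forwarded along a latent path.
\item[(M2)] Give a source a new parentless latent parent that has no other child.
\item[(M3)] Delete a latent node whose parents and children are, respectively, among those of another latent node. The second node can do the work of both.
\end{itemize}

Approximation of channels always refers to the diamond norm, so an approximation may be substituted inside any circuit. We need two known tools. The first is nonlocal computation~\cite{BK,Dolev}, in a form that uses entanglement only along a chain.

\begin{lemma}[Nonlocal computation]
\label{lem_nlqc}
Let parties $1,\dots,k$ hold systems $A_1,\dots,A_k$, and let $T$ be a finite set of receivers. Every channel from $\bigotimes_iA_i$ to $\bigotimes_{t\in T}B_t$ can be approximated arbitrarily well by a protocol of the following form. Consecutive parties share maximally entangled states. Each party applies a local channel and sends one quantum message to each receiver. Each receiver $t$ applies a local channel to produce $B_t$.
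\end{lemma}
\begin{proof}
See Appendix~\ref{app_nlqc}.
\end{proof}

The second tool is the generalized Shor code~\cite{Shor,Bacon}. From here on, $X$ and $Z$ without node labels are Pauli operators. Given nonempty sets $\mathcal R$ of rows and $\mathcal C$ of columns, the \emph{grid code} encodes one qubit into qubits indexed by $\mathcal R\times\mathcal C$. Its isometry $W$ sends $\ket b$ to the state in which every row is the uniform superposition of the strings of parity $b$. Thus, for every row $r$ and column $c$,
\begin{equation}
\label{eq_grid}
\Big(\prod_{c'\in\mathcal C}Z_{rc'}\Big)W=WZ,\qquad
\Big(\prod_{r'\in\mathcal R}X_{r'c}\Big)W=WX.
\end{equation}
We call these products the \emph{row operators} and \emph{column operators}. Suppose that commuting row or column operators, or products of them across code blocks, are measured, and the code qubits are then discarded. By Eq.~\eqref{eq_grid}, the outcomes and the state of all other systems are as if the corresponding operators had been measured on the unencoded qubits. The same holds if the outcomes are computed from a finer measurement.

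\section{Quantum mDAGs}
\label{sec_qmdag}

A \emph{pair} always means a set of two distinct nodes.

\begin{definition}[Junctions and the quantum mDAG]
Let $e=\{v,w\}$ be a pair of visible nodes of $\G$. Its \emph{common past} is the subgraph induced on $\past(v)\cap\past(w)$. Each connected component $C$ of this subgraph, ignoring directions, defines a \emph{junction} $(e,S,I)$. Here $S$ is the set of sources in $C$, and $I$ is the set of visible nodes that have a child in $C$.

The \emph{quantum mDAG} of $\G$ consists of
\begin{itemize}
\item the directed graph $\D$ on $V$ with an edge $x\to v$ whenever $x$ reaches $v$;
\item the sources $s$, each with its set $\reach(s)$;
\item the junctions.
\end{itemize}
Quantum mDAGs that differ only in the names of the sources are identified.
\end{definition}

A common past contains the latent parents of each of its nodes. Hence the junctions on $e$ partition the sources that reach both members of $e$ into nonempty blocks. The ordinary mDAG has directed structure $\D$, and its faces are the singletons and the subsets of the sets $\reach(s)$.

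\begin{definition}[Canonical pDAG]
The pDAG $\qcan(\G)$ is obtained from $\D$ by adding
\begin{itemize}
\item for each source $s$, a parentless latent node $s$ with an edge to every node of $\reach(s)$;
\item for each junction $(e,S,I)$, a latent \emph{junction node} with parents $S\cup I$ and children $e$.
\end{itemize}
\end{definition}

This graph is acyclic, and it has the same quantum mDAG as $\G$.

\begin{definition}[Structural dominance]
Let $\G$ and $\G'$ have the same visible nodes. We say that $\G$ \emph{structurally dominates} $\G'$ if $\D'\subseteq\D$ and there is a map $\varphi$ from the sources of $\G'$ to the sources of $\G$ such that
\begin{enumerate}
\item $\reach_{\G'}(\sigma)\subseteq\reach_\G(\varphi(\sigma))$ for every source $\sigma$ of $\G'$;
\item for every junction $(e,S',I')$ of $\G'$, there is a junction $(e,S,I)$ of $\G$ with $\varphi(S')\subseteq S$ and $I'\subseteq I$.
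\end{enumerate}
\end{definition}

Connected components appear because a connected set of latent nodes can act as a single node.

\begin{lemma}[Removing a latent node]
\label{lem_remove}
Let $h$ be a latent node whose set $T$ of children is visible. Let $U$ be a connected set of other latent nodes, each with an edge to every node of $T$. Suppose that $U$ contains all latent parents of $h$, and that every visible parent of $h$ has a child in $U$. Then deleting $h$ gives an equivalent pDAG.
\end{lemma}
\begin{proof}
Every input of $h$ is available at some node of $U$. Adjacent nodes of $U$ can share entanglement, prepared by the parent. Take a walk that visits all of $U$, and regard its successive positions as the parties of Lemma~\ref{lem_nlqc}. A node may play several parties, and some parties may have trivial input. The lemma then approximates the channel of $h$ without using $h$.
\end{proof}

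\section{Simulating a latent node by nodes with two children}
\label{sec_pairs}

Lemma~\ref{lem_remove} does not remove a node at which a source first meets a visible variable or another source. We now show that such a node can be split into nodes that act in parallel and have two children each. Throughout this section, $T$ is a set of at least two receivers.

\subsection{A source and a visible variable}

\begin{lemma}[Classical control]
\label{lem_control}
Let $\Lambda_y$, for $y\in\{0,1\}^m$, be channels from $A$ to $\bigotimes_{t\in T}B_t$, and let $\epsilon>0$. Some protocol of the following form is within $\epsilon$ of $\Lambda_y$ for every $y$.
\begin{enumerate}
\item An encoder that does not know $y$ maps $A$ to systems $M_t$, $t\in T$, and qubits $R_1,\dots,R_r$. Each $R_j$ has a fixed index $k_j\le m$ and a fixed pair $e_j\subseteq T$.
\item Each $R_j$ is measured in the $Z$ basis if $y_{k_j}=0$, and in the $X$ basis otherwise. The outcome goes to the two members of $e_j$.
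\item Each receiver $t$ produces $B_t$ from $M_t$, $y$ and the outcomes it received.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to routing.} We construct an isometry $W$ from $A$ into shares $S_1,\dots,S_k$ and, for each $y$, an assignment $f_y$ of shares to receivers, such that the receivers can approximate $\Lambda_y$ within $\epsilon$ by acting locally on their shares.

Start with $W$ the identity and a single share, and treat the values of $y$ one at a time. Suppose that $W$ serves all earlier values, and let $y$ be the next one. Apply Lemma~\ref{lem_nlqc}, with party $i$ holding $S_i$, to the channel that inverts $W$ and then applies $\Lambda_y$. Dilate the operation of party $i$ to an isometry $V_i$ whose outputs are the messages $S_{it}$, $t\in T$, by including the environment in one message. The new encoding applies $W$, prepares the entangled states, and applies every $V_i$. Its shares are the $S_{it}$. For the new value $y$, assign $S_{it}$ to $t$. For an earlier value $y'$, assign every $S_{it}$ to $f_{y'}(i)$, who inverts $V_i$ and recovers $S_i$ exactly.

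Embedding the shares in qubits, it remains to send one qubit exactly to a receiver $f(y)$.

\emph{Step 2: reduction to measurements announced to everyone.} Encode the qubit in the grid code with rows $T$ and two columns. Put the first qubit of row $t$ in $M_t$. Measure the second in the $Z$ basis if $t=f(y)$, and in the $X$ basis otherwise. In the component that encodes $\ket b$, an $X$ outcome $(-1)^\mu$ produces the phase $(-1)^{\mu b}$ and leaves its row independent of $b$. A $Z$ outcome $(-1)^\nu$ leaves the first qubit of its row in the state $\ket{b\oplus\nu}$. Hence $f(y)$ recovers the qubit by a Pauli correction, provided that it learns all the outcomes.

It remains to measure one qubit in the $Z$ or $X$ basis according to whether $g(y)=0$ or $1$, for an arbitrary function $g$, so that every receiver learns the outcome.

\emph{Step 3: reduction to single bits and pairs.} If $g$ is constant, the encoder measures and writes the outcome in every $M_t$. Otherwise, use the grid code with rows $g^{-1}(0)\times T$ and columns $g^{-1}(1)\times T$. Consider the qubit in row $(y^0,t)$ and column $(y^1,t')$. Give it a pair containing $t$ and $t'$ and, as in a Karchmer--Wigderson game~\cite{KW}, an index $k$ with $y^0_k\ne y^1_k$. Measure it in the $Z$ basis if $y_k=y^0_k$, and in the $X$ basis otherwise. A Hadamard gate at the encoder, if needed, puts this rule in the required form.

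If $g(y)=0$, every qubit of row $(y,t)$ is measured in the $Z$ basis and reported to $t$. If $g(y)=1$, every qubit of column $(y,t)$ is measured in the $X$ basis and reported to $t$. By Eq.~\eqref{eq_grid}, each receiver obtains the desired outcome by multiplying these reports.
\end{proof}

\subsection{Two sources}

A \emph{pairwise network} has two senders $s$ and $s'$, a \emph{pair node} $\ell_e$ for each pair $e\subseteq T$, and the receivers $T$. The senders share no state. They apply channels to their inputs $A$ and $A'$, and send systems to the pair nodes and the receivers. Each $\ell_e$ applies a channel and sends systems to the two members of $e$. Finally, each receiver $t$ applies a channel to produce $B_t$.

\begin{proposition}
\label{prop_two}
Every channel from $A\otimes A'$ to $\bigotimes_{t\in T}B_t$ is a limit of channels implemented by pairwise networks.
\end{proposition}

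One would like to teleport $A'$ to $s$ and apply Lemma~\ref{lem_control}, with $y$ the teleportation record. The obstacle is that every pair node then needs $y$, and $y$ comes from a joint measurement that only one of them could perform. We handle this by allowing extra nodes and then eliminating them.

A \emph{Bell node} receives one qubit from each sender and measures $Z\otimes Z$ and $X\otimes X$. We call the outcomes its \emph{$Z$-bit} and \emph{$X$-bit}. Let $\mathsf P$ be the set of pair nodes. For $\mathsf A,\mathsf B\in\{\mathsf P,T\}$, a \emph{network of type $(\mathsf A,\mathsf B)$} is a pairwise network with finitely many Bell nodes added, whose $Z$-bits may be sent to any nodes of $\mathsf A$ and whose $X$-bits may be sent to any nodes of $\mathsf B$. Let $\Net(\mathsf A,\mathsf B)$ be the closure of the set of channels implemented by these networks. Hadamard gates at the senders exchange the two bits, so
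\begin{equation}
\label{eq_sym}
\Net(\mathsf A,\mathsf B)=\Net(\mathsf B,\mathsf A).
\end{equation}

\begin{lemma}[One recipient per bit]
\label{lem_split}
Every network of type $(\mathsf A,\mathsf B)$ can be simulated exactly by one of the same type in which each $Z$-bit and each $X$-bit has exactly one recipient.
\end{lemma}
\begin{proof}
Let a Bell node send its $Z$-bit to the set $\mathcal R$ and its $X$-bit to the set $\mathcal C$. We may assume that both are nonempty. Each sender encodes its qubit in the grid code on $\mathcal R\times\mathcal C$. For each $(r,c)$, a new Bell node measures the two qubits in that position, and sends its $Z$-bit to $r$ and its $X$-bit to $c$. By Eq.~\eqref{eq_grid}, each $r$ recovers the original $Z$-bit, and each $c$ the original $X$-bit, as the parity of what it receives.
\end{proof}

The next lemma is the central step. It says that the $Z$-bits can be withheld from the pair nodes, without changing the layer at which the $X$-bits are needed.

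\begin{lemma}[Deferring the $Z$-bits]
\label{lem_defer}
For $\mathsf B\in\{\mathsf P,T\}$, we have $\Net(\mathsf P,\mathsf B)\subseteq\Net(T,\mathsf B)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app_defer}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_two}]
Let $\Lambda$ be the channel, and embed $A'$ in qubits. For each of these qubits, $s$ prepares an EPR pair, and a Bell node measures one half together with the qubit. This teleports $A'$ to $s$, up to a Pauli operator determined by the string $y$ of outcomes. Let $\Lambda_y$ be the Pauli correction followed by $\Lambda$, and apply Lemma~\ref{lem_control}. The sender $s$ is the encoder. Each $\ell_e$ receives $y$ and the qubits with pair $e$, measures them, and forwards $y$ and the outcomes. Hence $\Lambda\in\Net(\mathsf P,\mathsf P)$. By Lemma~\ref{lem_defer} and Eq.~\eqref{eq_sym},
\[
\Net(\mathsf P,\mathsf P)\subseteq\Net(T,\mathsf P)=\Net(\mathsf P,T)\subseteq\Net(T,T).
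\]
In a network of type $(T,T)$, Lemma~\ref{lem_split} lets us assume that each Bell node reports to at most two receivers. A pair node can then perform its measurement.
\end{proof}

\section{Equivalence and Dominance under the Observe\&Do probing scheme}
\label{sec_main}

We can now prove the first main result.

\begin{theorem}
\label{th_normal}
Every pDAG $\G$ is equivalent to $\qcan(\G)$. If $\G$ structurally dominates $\G'$, then $\G\succeq\G'$. In particular, pDAGs with the same quantum mDAG are equivalent.
\end{theorem}
\begin{proof}
Use (M2) to make all sources of $\G$ parentless, and then add every edge allowed by (M1). Neither step changes the quantum mDAG.

To see that $\G\succeq\qcan(\G)$, add all the junction nodes to $\G$. The result contains $\qcan(\G)$ as a subgraph. It is equivalent to $\G$, because each junction node can be removed by Lemma~\ref{lem_remove}, with $U$ the component that defines the junction.

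For the other direction, we eliminate the latent nodes of $\G$ that are not sources, in reverse topological order. When we come to such a node $h$, its latent children have been eliminated, so its set of children is $T=\reach(h)$. Let $S_h$ be the nonempty set of sources with a latent path to $h$. Add the following latent nodes, called \emph{links}, each with children $T$:
\begin{itemize}
\item for each pair $\{s,s'\}\subseteq S_h$, a link with parents $s$ and $s'$;
\item for each visible parent $x$ of $h$, a link whose parents are $x$ and one member of $S_h$.
\end{itemize}
Let $U$ consist of these links and all latent nodes with a latent path to $h$. Every node of $U$ is connected within $U$ to a member of $S_h$, and the links connect the members of $S_h$. So Lemma~\ref{lem_remove} applies, and we delete $h$.

We arrive at a pDAG that dominates $\G$ and whose latent nodes are sources and links. Replace each link by one node for each pair $e$ of its children, having the parents of the link and the children $e$. By Proposition~\ref{prop_two} for links of the first kind, and Lemma~\ref{lem_control} for those of the second, the new pDAG still dominates $\G$. The direct edges from the parents of a link to its children, which these protocols use, were added at the start.

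Consider a node with children $e$ that came from $h$ in this way. Then $h$ lies in the common past of $e$, and its component defines a junction $(e,S,I)$. The set $S$ contains $S_h$, and $I$ contains the visible parents of $h$. So if we add the junction nodes, (M3) deletes all the nodes that came from links. What remains is $\qcan(\G)$, which therefore dominates $\G$.

Finally, let $\G$ structurally dominate $\G'$ through $\varphi$. In $\qcan(\G)$, each source $s$ can do the work of all sources in $\varphi^{-1}(s)$, and each junction node can do the work of the junction nodes of $\qcan(\G')$ assigned to it. Hence $\G\cong\qcan(\G)\succeq\qcan(\G')\cong\G'$.
\end{proof}

\subsection{Anchored pDAGs}

A converse needs some hypothesis. Let a source and a visible node $x$ feed a latent node with children $b$ and $c$, and let there be no other nodes. Every conditional of $(b,c)$ given $x$ is also realized by direct edges from $x$ and a shared classical table of outcomes. The junction is invisible here, because nothing certifies that the source is quantum. The following condition provides such a certificate.

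\begin{definition}[Anchored pDAG]
Fix a set of visible nodes, called \emph{anchors}, and for each anchor $a$ a visible node $x_a$, called its \emph{setting}. A pDAG is \emph{anchored} if
\begin{enumerate}
\item[(A1)] every source reaches an anchor;
\item[(A2)] no anchor is reached by two sources;
\item[(A3)] for each anchor $a$, the edge $x_a\to a$ is in $\D$, and it is the only edge of $\D$ into $a$ and the only one out of $x_a$.
\end{enumerate}
\end{definition}

Any pDAG with parentless sources becomes anchored if we attach a new anchor, with a new setting, to each source. So the condition does not restrict the circuit that processes the sources.

\begin{theorem}
\label{th_anchored}
Let $\G$ and $\G'$ be anchored pDAGs with the same visible nodes, anchors and settings. Then $\G\succeq\G'$ if and only if $\G$ structurally dominates $\G'$. If it does not, then for binary visible variables some element of $\M(\G',\vec c)$ has distance at least $1/20$ from $\M(\G,\vec c)$. Moreover, $\G\cong\G'$ if and only if they have the same quantum mDAG.
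\end{theorem}

The proof extends the monogamy argument of Ref.~\cite{CW}. It uses an inflation without copying~\cite{WSF} and Fritz's idea of letting a source supply a setting~\cite{Fritz}.

\begin{proof}
The ``if'' statements are part of Theorem~\ref{th_normal}. Suppose that every binary element of $\M(\G',\vec c)$ has distance less than $1/20$ from a conditional realized by $\G$. We show that $\G$ structurally dominates $\G'$. By Theorem~\ref{th_normal}, we may build our test data in $\qcan(\G')$. Variables that are not mentioned are held constant.

\emph{Directed edges.} For $x\to v$ in $\D'$, let $v$ output $X_{x^\sharp}$. If the edge were not in $\D$, the distribution of $X_{v^\flat}$ in $\G$ would not depend on $X_{x^\sharp}$, and the distance would be at least $1/2$. Hence $\D'\subseteq\D$.

\emph{Sources.} For each source $\sigma$ of $\G'$, choose an anchor $a(\sigma)$ that it reaches. Let $v$ be any other node that it reaches, and let both output the same uniform bit. If no source of $\G$ reached both, their outputs in $\G$ would have a product distribution $Q$. At distance $\delta<1/2$ this requires
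\[
(1/2-\delta)^2\le Q(00)Q(11)=Q(01)Q(10)\le\delta^2/4,
\]
so $\delta\ge1/3$. Therefore a source of $\G$ reaches both. By (A2) it does not depend on $v$. Calling it $\varphi(\sigma)$, we have $\reach_{\G'}(\sigma)\subseteq\reach_\G(\varphi(\sigma))$.

\emph{Junctions.} Let $(e,S',I')$ be a junction of $\G'$, with $e=\{v,w\}$. Fix $\sigma\in S'$ and put $a=a(\sigma)$. Let $C$ be the component containing $\varphi(\sigma)$ in the common past of $e$ in $\G$. We must rule out two cases:
\begin{enumerate}
\item some $x\in I'$ has no child in $C$;
\item some $\sigma'\in S'$ has $\varphi(\sigma')\notin C$.
\end{enumerate}
If $e$ contains an anchor, then $S'=\{\sigma\}$ by (A2) and $I'=\emptyset$ by (A3), so neither case occurs. Assume that $e$ contains no anchor. In Case 1 we have $x\ne x_a$ by (A3). In Case 2 put $a'=a(\sigma')$, which differs from $a$.

Let $\sigma$ share an EPR pair between $a$ and the junction node. For the setting $i\in\{0,1\}$, the anchor $a$ measures $(Z+(-1)^iX)/\sqrt2$. The junction node measures $Z$ or $X$ according to whether a bit $y$ is $0$ or $1$, and both $v$ and $w$ output the result. In Case 1, $y=X_{x^\sharp}$. In Case 2, $y$ is a uniform bit generated by $\sigma'$ and also output by $a'$. Write $\langle\cdot\rangle_{iy}$ for expectations of the $\pm1$ outputs given $i$ and $y$. The CHSH expression~\cite{CHSH}
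\begin{equation}
\label{eq_chsh}
\langle av\rangle_{00}+\langle av\rangle_{10}+\langle aw\rangle_{01}-\langle aw\rangle_{11}
\end{equation}
equals $2\sqrt2$. We claim that it is at most $2$ for all parameters of $\G$ for which it is defined.

From now on all pasts refer to $\G$, and terms involving $a'$ are omitted in Case 1. Put
\[
K=C\cup\past(a),\qquad H=\big(\past(v)\cap\past(w)\big)\cup\past(a')\cup\{a'\}.
\]
The set $K$ contains the latent parents of its members, and by (A2) all its sources lie in $C$. No node of $K$ reaches $a'$, since the only source that reaches $a'$ is $\varphi(\sigma')\notin C$. If a node of $K$ has a child in $\past(v)\cap\past(w)$, then that child is connected within the common past to a source of $K$, so it lies in $C$. Hence no edge leads from $K$ to $H\setminus K$.

Build a larger circuit with the same parameters. It has one copy of $K\cup\{a\}$ and two disjoint wings. Wing $0$ is a copy of the nodes outside $K$ in $\past(v)\cup\past(a')\cup\{v,a'\}$. Wing $1$ is defined in the same way, with $w$ in place of $v$. The nodes that occur in both wings are those of $H\setminus K$. Thus no system leaving $K$ is needed twice, and after discarding unused systems we have a valid quantum circuit. By (A3), and because every latent node reaches two visible nodes, $\past(a)$ has no visible parents and only $a$ reads $x_a$.

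In Case 1, no node of $K\cup\{a\}$ reads $x$, and we give wing $y$ the value $X_{x^\sharp}=y$. In Case 2, we condition on the copy of $a'$ in wing $y$ outputting $y$, for both $y$. The past of each copy of $a'$ lies in its own wing, so its output is independent of $a$ and the other wing taken together.

In both cases we obtain, for each $i$, a joint distribution of $(a,v,w)$. Its $(a,v)$ marginal is that of $\G$ given $y=0$, and its $(a,w)$ marginal is that of $\G$ given $y=1$. Its $(v,w)$ marginal does not depend on $i$. Expression~\eqref{eq_chsh} is therefore at most $\langle|v+w|\rangle+\langle|v-w|\rangle=2$, as claimed.

Conditioning on an event that has probability $1/2$ under one of two distributions at most doubles their total variation distance. So at distance $\delta$, each term of~\eqref{eq_chsh} changes by at most $4\delta$. This forces $\delta\ge(2\sqrt2-2)/16>1/20$, which rules out both cases. Hence $\G$ structurally dominates $\G'$.

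\emph{Equivalence.} If dominance holds in both directions, there are maps $\varphi$ in both directions. By (A1) and (A2), their compositions fix every source. So the maps are mutually inverse, and all the inclusions in the definition of structural dominance are equalities.
\end{proof}

\subsection{All patterns of do-interventions}

In the \emph{all-patterns Observe-or-Do} scheme of Ref.~\cite{AWS}, the data are the distributions $P(X_S|\mathrm{do}(X_{V\setminus S}))$ for all $S\subseteq V$, realized with a single choice of parameters. We again define dominance by inclusion of closures.

\begin{corollary}
For pDAGs as in Theorem~\ref{th_anchored}, dominance under the all-patterns Observe-or-Do scheme is also equivalent to structural dominance.
\end{corollary}
\begin{proof}
For every $S\subseteq V$ and every assignment $x_V$,
\[
P\big(X_S=x_S\,\big|\,\mathrm{do}(X_{V\setminus S}=x_{V\setminus S})\big)=P(X_{S^\flat}=x_S\,|\,X_{V^\sharp}=x_V).
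\]
For binary variables, these numbers determine $P(X_{V^\flat}|X_{V^\sharp}=x_V)$ by inclusion--exclusion, a technique credited to Lauand in Ref.~\cite{AWS}. So the linear map from Observe\&Do data to Observe-or-Do data is injective for binary variables. The sets $\M(\G,\vec c)$ are compact, and the result follows from Theorems~\ref{th_normal} and~\ref{th_anchored}.
\end{proof}

\section{Examples of the Structural Partial Order}
\label{sec_examples}

\paragraph{One node with three children, or three nodes with two.}
Consider visible nodes $x,y,a,b,c,d$ and one source $\lambda$, with edges $x\to a\leftarrow\lambda$. In $\G_1$, a single latent node has parents $\lambda,y$ and children $b,c,d$. In $\G_3$, three latent nodes have parents $\lambda,y$, and their sets of children are the three pairs in $\{b,c,d\}$. Centeno and Wolfe~\cite[Section VI]{CW} asked whether these are observationally equivalent. They conjectured that $\G_3$ cannot produce a maximal CHSH violation between $a$ and $b$ while $b$, $c$ and $d$ agree perfectly. They also suspected a deficiency in quantum inflation, which does not tell the two structures apart.

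The two pDAGs have the same quantum mDAG, so $\G_1\cong\G_3$ by Theorem~\ref{th_normal}. No noise-tolerant test can separate them. The conjectured witness is even realized exactly by $\G_3$. Let $\lambda$ send half of an EPR pair to $a$, and encode the other half in the grid code with rows and columns $\{b,c,d\}$. Send qubit $(t,t')$ to a latent node whose children include $t$ and $t'$. Every code qubit is measured in the $Z$ basis if $y=0$, and in the $X$ basis if $y=1$. Each $t$ outputs the product of the outcomes in row $t$ or column $t$, respectively.

\paragraph{The strongest pDAG with a given mDAG.}
The next result answers another question of Ref.~\cite[Section VII]{CW}.

\begin{corollary}
Among the pDAGs associated with a given mDAG on $n$ nodes, there is one that dominates all the others. It has one source for each facet of size at least two, and at most $\binom n2$ other latent nodes, which act in parallel and have two children each.
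\end{corollary}
\begin{proof}
Take the canonical pDAG with the given directed edges, these sources, and one junction $(e,S,I)$ for each two-element face $e$. Here $S$ consists of all facets containing $e$, and $I$ of all common parents of the members of $e$. It has the given mDAG. For any other pDAG with this mDAG, map each source $\sigma$ to a facet containing $\reach(\sigma)$. This gives structural dominance, and Theorem~\ref{th_normal} applies.
\end{proof}

\paragraph{Several anchored sources.}
Take anchors $a_1,\dots,a_k$, their settings, and a set $B$ of $m\ge2$ further visible nodes. Consider the mDAG whose directed edges are $x_{a_i}\to a_i$ and whose nontrivial facets are $\{a_i\}\cup B$. An anchored pDAG with this mDAG has exactly $k$ sources, and its quantum mDAG is a partition of these sources for each pair in $B$. Every choice of partitions occurs. By Theorem~\ref{th_anchored}, the dominance order is the product of $\binom m2$ copies of the lattice of partitions of a $k$-element set. For $k=2$ and $m=3$, infinitely many latent circuits fall into eight classes, ordered as a cube. Classically they form a single class.

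\section{Conclusion}
\label{sec_conclusion}

Whatever can be learned about a causal structure with quantum latent nodes, by probing its visible variables, is contained in its quantum mDAG. For anchored structures, any two distinct quantum mDAGs can be told apart, and dominance can be read off from the graphs. This gives a quantum counterpart to Evans's reduction for all pDAGs, and to the characterization of Ref.~\cite{AWS} for anchored ones.

Three problems remain open. The first is to find all the further equivalences that arise without anchors. By Theorem~\ref{th_normal}, it suffices to study canonical pDAGs. The second is to classify causal structures by their exactly realizable finite-dimensional data, which may give a finer order. The third is the cost of the simulation. Our construction nests port-based teleportation many times and so uses very large systems. A lower bound would mean that depth and the number of children become detectable when the latent dimensions are limited.

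\appendix

\section{Proof of Lemma~\ref{lem_nlqc}}
\label{app_nlqc}

We follow Refs.~\cite{BK,Dolev}. In \emph{port-based teleportation}~\cite{IH}, two parties share $N$ maximally entangled states of dimension $d$. The second party's halves are called ports. The first party measures a $d$-dimensional input together with its own halves and obtains a label in $\{1,\dots,N\}$. For a suitable measurement, the channel from the input to the port with that label tends to the identity in diamond norm as $N\to\infty$~\cite{BK}.

For $i=1,\dots,k-1$, party $i$ sends its own input, and everything it has received, to party $i+1$ by ordinary teleportation. It keeps the measurement record, so the data undergo a unitary $P_i$ known to party $i$. Party $k$ then holds the whole input, acted on by $P_{k-1}\cdots P_1$. Call this system the data register.

Party $k$ sends the data register to party $k-1$ by port-based teleportation. Party $k-1$ applies $P_{k-1}^\dagger$ to every port, and port-teleports the collection of all its ports, as one system, to party $k-2$. That party applies $P_{k-2}^\dagger$ to every instance of the data register in every port, and so on. At the end, party $1$ applies $P_1^\dagger$ and then the desired channel to every instance. It sends all the outputs $B_t$ to receiver $t$.

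All port labels are sent to all receivers, who keep only the instance that the labels designate. Selecting a port commutes with applying the same channel to every port. So the error is at most the sum of the errors of the $k-1$ port-based teleportations, each of which can be made arbitrarily small. No party uses a measurement record of another party, so the protocol has the stated form. \qed

\section{Proof of Lemma~\ref{lem_defer}}
\label{app_defer}

Take a network of type $(\mathsf P,\mathsf B)$. By Lemma~\ref{lem_split}, assume that each bit has one recipient.

The plan is as follows. We arrange that a pair node uses each $Z$-bit only to choose measurement bases. The qubits to be measured are teleported back to the senders. Each sender controls its part of the measurement on its own summand of the $Z$-bit. This is done so that the individual summands remain hidden, and the $X$-bit can still be measured.

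\subsection{Rewriting the pair nodes}

The operation of $\ell_e$ is a channel on its other inputs, including any $X$-bits, controlled by its string $y$ of $Z$-bits. Apply Lemma~\ref{lem_control} with $T=e$ to every pair node. At an arbitrarily small cost in error, $\ell_e$ now first applies a channel independent of $y$. It then measures some of the resulting qubits, each in a basis given by one $Z$-bit. It passes $y$, the outcomes and the remaining systems to the members of $e$.

We replace the Bell nodes of this network one at a time. Fix one of them, with input qubits $Q$ and $Q'$. Let its $Z$-bit $z$ go to $\ell_e$ and its $X$-bit $\xi$ go to $\beta\in\mathsf B$, where $\beta=\ell_e$ is allowed. The bit $z$ is used in only two ways. It is passed to the members of $e$, and certain qubits $R_1,\dots,R_r$ at $\ell_e$ are measured in the $Z$ basis if $z=0$ and in the $X$ basis if $z=1$. Those outcomes are used only by the members of $e$.

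\subsection{Cells}

Fix $N\ge2$. A \emph{cell} is a triple $p=(\tau,i,j)$ with $\tau\in\{0,1\}$ and distinct $i,j\in\{1,\dots,N\}$. It is \emph{even} if its parity $\tau$ is $0$, and \emph{odd} otherwise. There are $n_c=2N(N-1)$ cells. Define subsets of $\{0,1\}\times\{1,\dots,N\}$ by
\[
U_p=\{(0,i),(1,j)\},\qquad U'_p=\{(\tau,j),(\tau\oplus1,i)\}.
\]
They have two properties.
\begin{itemize}
\item[(C1)] If $u=(b,\omega)$ and $u'=(b',\omega')$ with $\omega\ne\omega'$, then $(u,u')\in U_p\times U'_p$ for exactly one cell $p$. We say that $(u,u')$ \emph{belongs} to $p$.

Indeed, the elements of $U_p\times U'_p$ with $\omega\ne\omega'$ are
\begin{equation}
\label{eq_members}
\big((0,i),(\tau,j)\big)\quad\text{and}\quad\big((1,j),(\tau\oplus1,i)\big).
\end{equation}
So $\tau=b\oplus b'$, and $(i,j)$ is $(\omega,\omega')$ if $b=0$ and $(\omega',\omega)$ if $b=1$.

\item[(C2)] If $p$ is even and $q$ is odd, then $U_p\cap U_q=\emptyset$ or $U'_p\cap U'_q=\emptyset$.

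Indeed, let $p=(0,i,j)$ and $q=(1,i',j')$. The first intersection is nonempty only if $i=i'$ or $j=j'$. The second is nonempty only if $j=i'$ or $i=j'$. Each of the four combinations forces $i=j$ or $i'=j'$.
\end{itemize}

\subsection{An ideal replacement}

For each $k\le r$, each even cell $p$ and each odd cell $q$, one sender prepares an EPR pair, sends half to $\ell_e$, and keeps the other half, $L_{kpq}$. This sender is $s$ if $U_p\cap U_q=\emptyset$, and $s'$ otherwise. Let $L$ be the collection of all these qubits. For even $p$ and odd $q$, define
\[
G_{kp}=\prod_{q\text{ odd}}Z_{L_{kpq}},\qquad G_{kq}=\prod_{p\text{ even}}X_{L_{kpq}}.
\]
For every cell $p$, write $G_{kp}=F_{kp}\otimes F'_{kp}$, where the factors act on the qubits kept by $s$ and $s'$, respectively.

Two of the operators $F$ can fail to commute only if they have the same $k$, their cells $p,q$ have opposite parity, and their common qubit is kept by $s$. In that case $U_p\cap U_q=\emptyset$. If the common qubit is kept by $s'$, then $U'_p\cap U'_q=\emptyset$ by (C2). Therefore:
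\begin{itemize}
\item[(C3)] For each $u$, the operators $F_{kp}$ with $u\in U_p$ commute. For each $u'$, the operators $F'_{kp}$ with $u'\in U'_p$ commute.
\end{itemize}

We change $\ell_e$ as follows. Instead of measuring $R_k$, it encodes $R_k$ in the grid code whose rows are the even cells and whose columns are the odd cells. It teleports code qubit $(p,q)$ into $L_{kpq}$, and sends the teleportation records to the members of $e$. It no longer receives $z$.

We replace the Bell node by an \emph{ideal node}, which receives $Q$, $Q'$ and $L$ from the senders. It measures $z$ and $\xi$ as before, chooses a uniformly random cell $p$ of parity $z$, and measures $G_{1p},\dots,G_{rp}$. It sends $p$ and the outcomes $g=(g_1,\dots,g_r)$ to the members of $e$, and sends $\xi$ to $\beta$. Its measurement effects are
\begin{equation}
\label{eq_ideal}
\frac1{N(N-1)}\;\frac{1+(-1)^\tau Z_QZ_{Q'}}2\;\frac{1+(-1)^\xi X_QX_{Q'}}2\otimes\Gamma_p(g),
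\qquad\Gamma_p(g)=\prod_{k=1}^r\frac{1+g_kG_{kp}}2,
\end{equation}
where $\tau$ is the parity of $p$.

This network implements the same channel as before. The measurement on $L$ commutes with the operations of the pair nodes, and only receivers use its outcomes, so we may regard it as taking place after the teleportation. Each $G_{kp}$ is a row operator if $z=0$ and a column operator if $z=1$. By Eq.~\eqref{eq_grid}, $g_k$ is the outcome of measuring $R_k$ in the required basis, up to a sign that the members of $e$ compute from $p$ and the teleportation records. They also read $z$ from $p$.

It remains to approximate the ideal node using Bell nodes whose $Z$-bits go to the members of $e$ and whose $X$-bits go to $\beta$.

\subsection{Implementing the ideal node}

The sender $s$ prepares a register $\omega$ in the uniform superposition over $\{1,\dots,N\}$. We label the computational basis of $Q$ and this register by $u=(b,\omega)$. The sender $s'$ does the same, giving labels $u'=(b',\omega')$.

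Fix an integer $\kappa\ge1$, and put $F_{kp}=F'_{kp}=1$ for $r<k\le r+\kappa$. For each $k\le r+\kappa$ and each cell $p$, each sender prepares a \emph{mask} qubit in the state $\ket+$. Writing $Z_{kp}$ for the Pauli operator on the mask of $s$, define
\[
O_{kp}=\sum_{u\in U_p}\ket u\bra u\otimes F_{kp}+\sum_{u\notin U_p}\ket u\bra u\otimes Z_{kp}.
\]
Define $O'_{kp}$ in the same way from $U'_p$, $F'_{kp}$ and the masks of $s'$. These are $\pm1$-valued observables. By (C3), all the $O_{kp}$ commute with each other, and so do all the $O'_{kp}$.

\paragraph{Measuring the products.}
For each $(k,p)$, the sender $s$ coherently records the value of $O_{kp}$ in a fresh qubit, and $s'$ does the same for $O'_{kp}$. A new Bell node measures these two qubits. Its $Z$-bit goes to the members of $e$, and its $X$-bit goes to $\beta$. The senders pass $Q$, $Q'$, $\omega$, $\omega'$, $L$ and the masks to $\beta$.

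If the outcome of $Z\otimes Z$ is $m_{kp}\in\{\pm1\}$ and that of $X\otimes X$ is $(-1)^\nu$, the Kraus operator on these registers is, up to a phase,
\[
\frac1{\sqrt2}\,O_{kp}^{\nu}\;\frac{1+m_{kp}\,O_{kp}\otimes O'_{kp}}2.
\]
The node $\beta$ knows $\nu$ and undoes $O_{kp}^\nu$. The net effect is a projective measurement of all the $O_{kp}\otimes O'_{kp}$. The members of $e$ hold the outcome $m=(m_{kp})$. The node $\beta$ holds the post-measurement state, and it learns $m$ without disturbance by repeating the measurement.

\paragraph{What the outcome reveals.}
Let $\ket\phi$ be the uniform superposition over all $(\omega,\omega')$ with $\omega\ne\omega'$. It has trace distance $N^{-1/2}$ from the product state that the senders actually prepare. At this cost in error, we analyze the protocol with $\ket\phi$ as the initial state, and restrict to the subspace $\omega\ne\omega'$.

Let $K_m$ be the operator that appends the masks and projects onto the outcome $m$. Call a cell $p$ \emph{flagged} if $m_{kp}=1$ for all $k>r$. Let $\Pi_p$ project onto the two basis states in Eq.~\eqref{eq_members}. We claim that
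\begin{equation}
\label{eq_effect}
K_m^\dagger K_m=\gamma\sum_{p\text{ flagged}}\Pi_p\otimes\Gamma_p(m_{1p},\dots,m_{rp}),
\qquad\gamma=2^{-(r+\kappa)(n_c-1)}.
\end{equation}
Both sides are block diagonal in $(u,u')$. Fix $(u,u')$, and let $p$ be the cell to which it belongs. For $q\ne p$, (C1) gives $u\notin U_q$ or $u'\notin U'_q$. So in this block, $O_{kq}\otimes O'_{kq}$ contains a factor $Z$ on a mask on which no other observable acts. Expand the product of the projectors $(1+m_{kq}O_{kq}\otimes O'_{kq})/2$. Every term that involves a cell $q\neq p$ has expectation zero in the state of the masks. For the cell $p$ itself, the observable is $G_{kp}$ if $k\le r$, and the identity if $k>r$. This proves Eq.~\eqref{eq_effect}.

By Eq.~\eqref{eq_effect}, at least one cell is flagged. For every input, the probability that more than one is flagged is
\[
\eta=1-(1-2^{-\kappa})^{n_c-1}\le n_c2^{-\kappa}.
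\]
In that event the parties use arbitrary default values. If only $p$ is flagged, the members of $e$ take $p$ and $g=(m_{1p},\dots,m_{rp})$ as their result, and discard the rest of $m$.

\paragraph{Recovering the $X$-bit.}
If only $p$ is flagged, then $K_m^\dagger K_m=\gamma E$ for the projector $E=\Pi_p\otimes\Gamma_p(g)$. Thus $K_m/\sqrt\gamma$ is a partial isometry, and $\beta$ can invert it on its range. After this the Kraus operator is $\sqrt\gamma\,E$. Then $\beta$ measures
\[
J=X_Q\otimes X_{Q'}\otimes\mathrm{SWAP}_{\omega\omega'},
\]
calls the outcome $(-1)^\xi$, and discards everything else.

The operator $J$ exchanges the two states in Eq.~\eqref{eq_members}, so it commutes with $E$. The effect of the outcome $(m,\xi)$ on $Q$, $Q'$ and $L$ is therefore
\[
\gamma\,\bra\phi\,E\,\frac{1+(-1)^\xi J}2\,\ket\phi.
\]
Since $\ket\phi$ is symmetric, $J\ket\phi=X_QX_{Q'}\ket\phi$. Also, by Eq.~\eqref{eq_members},
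\[
\bra\phi\Pi_p\ket\phi=\frac1{N(N-1)}\,\frac{1+(-1)^\tau Z_QZ_{Q'}}2.
\]
For given $p$ and $g$, there are $(1-\eta)/\gamma$ outcomes $m$ in which only $p$ is flagged. Summing over them gives exactly $1-\eta$ times the ideal effect in Eq.~\eqref{eq_ideal}.

The protocol thus approximates the ideal node with error $O(N^{-1/2}+\eta)$ in diamond norm. This can be made arbitrarily small by choosing first $N$ and then $\kappa$. Every new Bell node sends its $Z$-bit to receivers and its $X$-bit to $\beta\in\mathsf B$, and all other new wires are allowed in a pairwise network. After replacing each of the finitely many original Bell nodes in this way, we have a network of type $(T,\mathsf B)$ whose channel is arbitrarily close to the original one. \qed

\end{document}
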